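# The arithmetic of Whittle's index for TCP flows with integer windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Congestion control at a router can be cast as a restless bandit problem with impulses. The window of each TCP flow grows one packet at a time, and a congestion signal instantly multiplies it by a factor $\gamma$ and rounds it down. For real-valued windows, Whittle's index is a decreasing power of the window, and cutting the largest of many identical flows is asymptotically optimal. Rounding moves a window by less than one packet, and we ask whether these conclusions survive it.

We show that they do not. For every $\gamma\in(0,1)$ and every strictly concave $\alpha$-fair reward, the index splits at leading order into branches, one for each best upper rational approximation of $\gamma$, and we compute them. A rule on the Stern–Brocot tree determines asymptotically which thresholds are ever optimal. For badly approximable $\gamma$, the number of such thresholds below $X$ has order $X^{2/3}$. For flows that halve their window we give the index in closed form. With any fixed buffer of more than seven packets per flow, we prove that the resulting non-monotone policy is asymptotically optimal, without assuming a global attractor. Cutting the largest window is not, except possibly for a discrete set of buffer sizes.

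**Keywords:** Restless bandits, Whittle index, impulse control, TCP, continued fractions.

## 1 Introduction

In a restless bandit problem, several Markovian projects compete for one resource. Whittle (1988) proposed to put a price on the resource, solve the problem of each project separately, and rank the states by the price at which the optimal action changes. This price is now called Whittle's index. Most explicit indices are found by comparing neighbouring threshold policies, a method that applies when the outcome is monotone in the state.

Ayesta, Gupta and Verloop (2019) extended this method to bandits with instantaneous transitions. In their first example of this kind, TCP flows share a buffer, and a negative acknowledgement sends a window $n$ to $\max\{\lfloor\gamma n\rfloor,1\}$. They give an expression for the index under a monotonicity hypothesis, and refer to a general algorithm otherwise.

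In this paper, we ask what the floor function does to the index and to the index policy. One might expect a correction that vanishes for large windows. However, the decision to cut a window is a comparison between cutting now and cutting a few packets later. A fraction of a packet is not negligible in that comparison, however large the window is.

We give three answers. Proposition 1 determines the index to leading order and shows that it depends on how well $\gamma$ is approximated by fractions. Proposition 2 identifies the thresholds that are optimal at some price. Proposition 3 concerns the original constrained problem for $\gamma=1/2$. There the index policy prefers even windows and is asymptotically optimal, while the monotone policy loses a reward proportional to the number of flows.

### 1.1 Related literature

We refer to Niño-Mora (2023) for a survey of index policies. The classical results on asymptotic optimality, by Weber and Weiss (1990) and Verloop (2016), assume that a fluid limit has a global attractor.

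Two works on congestion control are closest to ours. Avrachenkov, Ayesta, Doncel and Jacko (2013) study a discrete-time model with the same rounding and bounded windows. They give closed forms for at most three states. They observe numerically that the index can zig-zag, and they expect the index policy to be asymptotically optimal. The observation that rounding can break monotonicity is therefore theirs. For the impulse model, we show that the oscillation never dies out, determine its size and pattern, and prove the expected optimality for identical halving flows.

Avrachenkov, Piunovskiy and Zhang (2018) study impulse control of real-valued windows with deterministic growth. For additive increase their index is $c_0x^{-\alpha}$, with $c_0$ as in (7) below. For identical flows their index policy cuts the largest window, and they prove that it is asymptotically optimal. Neither the formula nor the optimality of that rule carries over to integer windows.

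Number theory has entered restless bandits before: Dance and Silander (2019) use Christoffel words to analyse the Kalman filter bandit, whose index is monotone. Our exponent $2/3$ is the one found by Jarník (1926) for lattice points on convex curves.

## 2 Model description

We use the model of Ayesta et al. (2019, Section 6.1). There are $K$ flows, and flow $k$ has window $N_k(t)\in\{1,2,\dots\}$. While a flow is acknowledged, its window increases by one at rate $\lambda$. We scale time so that $\lambda=1$. A window $n\ge2$ can be *cut*, in which case it moves instantaneously to
$$S(n)=\max\{\lfloor\gamma n\rfloor,1\},\qquad 0<\gamma<1 .$$
A window $n$ earns, per unit of time,
$$R(n)=\frac{(1+n)^{1-\alpha}-1}{1-\alpha},\qquad \alpha>0,$$
read as $\log(1+n)$ if $\alpha=1$. The objective is to maximize the long-run average reward subject to
$$\sum_{k=1}^K N_k(t)\le B. \tag{1}$$

*Threshold $n$* is the policy that cuts a flow as soon as its window is at least $n$. (This is threshold $n-1$ in Ayesta et al.) Its stationary law $\pi^n$ is uniform on $I_n=\{S(n),\dots,n-1\}$. We write
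$$L_n=n-S(n),\qquad \mu_n=\frac{n+S(n)-1}{2},\qquad F_n=\frac1{L_n}\sum_{k\in I_n}R(k).$$
Since $S(n+1)-S(n)\in\{0,1\}$, the length $L_n$ is non-decreasing and the mean $\mu_n$ is strictly increasing. For $m<n$ define the slope
$$s(m,n)=\frac{F_n-F_m}{\mu_n-\mu_m}=\sum_{k=S(m)}^{n-2}\frac{\pi^n(k,\infty)-\pi^m(k,\infty)}{\mu_n-\mu_m}\,\Delta R(k), \tag{2}$$
where $\Delta R(k)=R(k+1)-R(k)$. The weights in (2) are non-negative and sum to one.

## 3 Lagrangian relaxation and Whittle's index

Replacing (1) by a price $W>0$ per packet leaves a single flow with reward rate $R(n)-Wn$. Threshold $n$ earns $G_n=F_n-W\mu_n$. By (2),
$$G_{n+1}>G_n\ \text{ if }\Delta R(n-1)>W,\qquad G_{n+1}<G_n\ \text{ if }\Delta R(S(n))<W. \tag{3}$$
Hence $g=g(W)=\max_{n\ge2}G_n$ is attained. Set
$$\varphi(k)=R(k)-Wk-g,\qquad \Phi(n)=\sum_{k<n}\varphi(k),\qquad \Lambda_n=\sum_{k\in I_n}\varphi(k)=L_n(G_n-g)\le0 .$$
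Along a path from $m$ to $m'$ with cuts at $n_1,\dots,n_r$, the expected integral of $\varphi$ is
$$\Phi(m')-\Phi(m)+\Lambda_{n_1}+\dots+\Lambda_{n_r}. \tag{4}$$
The same identity holds in expectation over $[0,t]$ under any policy. Since $\Phi$ is bounded above, $g$ is the optimal average reward. In particular, for identical flows and every policy satisfying (1),
$$\text{average reward per flow}\ \le\ g(W)+WB/K. \tag{5}$$

### 3.1 Indexability

Stationary averages do not determine the best action in a transient state, yet an index policy must rank all states. We therefore use the optimality equation, as Whittle does. Fix an optimal threshold $n^*$, and let the relative value $h(m)$ be the supremum of (4) over paths from $m$ to $n^*$. Then
$$h(m)=\max\{\varphi(m)+h(m+1),\ h(S(m))\},\qquad m\ge2 .$$

**Definition 3.1.** Cutting is *optimal* in state $m$ if $h(m)=h(S(m))$. The flow is *indexable*, with Whittle's index $w$, if this happens exactly when $W\ge w(m)$.

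The following preliminary lemma also shows that the choice of $n^*$ is immaterial. It is proved in Appendix A.1.

**Lemma 3.2.** *Cutting is optimal in state $m$ if and only if $\Lambda_m\ge\Lambda_n$ for all $n>m$. The flow is indexable, and*
$$w(m)=\sup_{n>m}\ \min_{2\le k\le m}\ \frac{L_n(F_n-F_k)-L_m(F_m-F_k)}{L_n(\mu_n-\mu_k)-L_m(\mu_m-\mu_k)}. \tag{6}$$

We will use two immediate facts.

- **(F1)** If $n>m$ and $G_m\ge G_n$, then $\Lambda_m\ge\Lambda_n$.
- **(F2)** If all optimal thresholds exceed $m$, then cutting is not optimal in state $m$.

### 3.2 Expression of Whittle's index

We recall the Stern–Brocot construction (Graham, Knuth and Patashnik, 1994, Section 4.5). Start from the interval $(0/1,1/1]$. Split the current interval $(p^-/q^-,p^+/q^+]$ at $(p^-+p^+)/(q^-+q^+)$ and keep the part that contains $\gamma$. Stop if the upper endpoint equals $\gamma$. Every such interval satisfies $p^+q^--p^-q^+=1$.

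The *error* of a fraction $p/q$ is $|p-\gamma q|$. The successive upper endpoints $1=u_0>u_1>\cdots$ are the best upper approximations of $\gamma$, and their errors $\varepsilon_0>\varepsilon_1>\cdots$ decrease to zero.

**Definition 3.3.** For a window $n$, let $u^+(n)$ be the first upper endpoint, and $u^-(n)$ the first lower endpoint, whose error is at most the fractional part $\{\gamma n\}$.

Both exist unless $\gamma n$ is an integer. In that case only $u^+(n)=\gamma$ exists.

The analytic ingredients come from the model with real-valued windows. Let $U(x)=\int_1^xu^{-\alpha}du$ and
$$c_0=\frac{\int_\gamma^1u^{1-\alpha}du}{\int_\gamma^1u\,du},\qquad c_1=\frac{\int_\gamma^1u^{-\alpha}du}{1-\gamma}. \tag{7}$$
For $c>0$, the function
$$\mathcal G_c(x)=\frac1{1-\gamma}\int_\gamma^1\big(U(xu)-cxu\big)\,du$$
is strictly concave, with its maximum at $x_c=(c_0/c)^{1/\alpha}$. Put $\varphi_c(u)=U(u)-cu-\mathcal G_c(x_c)$.

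**Proposition 1.** *For $r\in[\gamma,1]$, the equation $\varphi_c(1)=r\,\varphi_c(\gamma)$ has a unique solution $c=\Psi(r)$ in $[c_0,\infty)$. The function $\Psi$ is continuous and strictly increasing, with $\Psi(\gamma)=c_0$ and $\Psi(1)=c_1$. As $n\to\infty$,*
$$w(n)=\big(\Psi(u^+(n))+o(1)\big)\,n^{-\alpha}.$$

The proof is in Appendix A.3. The sequence $n^\alpha w(n)$ thus has one branch for each $u_l$. By equidistribution, or by periodicity when $\gamma$ is rational, branch $l$ has density $\varepsilon_{l-1}-\varepsilon_l$, where $\varepsilon_{-1}=1$. There are always at least two branches, so the index is never eventually monotone.

The real-valued index $c_0n^{-\alpha}$ is only the lower envelope. If $\gamma=p/q$ in lowest terms, it is asymptotically correct on the multiples of $q$ and on no other residue class. If $\gamma$ is irrational, it is correct on no branch.

For example, $\gamma=7/10$ has upper endpoints $1,\ 3/4,\ 5/7,\ 7/10$. Windows ending in the digits $0$, $3$ and $6$ have the constants $\Psi(7/10)$, $\Psi(5/7)$ and $\Psi(3/4)$, respectively. All other windows have the constant $\Psi(1)$.

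## 4 Threshold policies

Let $\mathcal T$ be the set of thresholds that are optimal for some $W>0$. With real-valued windows, every threshold is optimal at some price. With integer windows, the two fractions of Definition 3.3 decide the matter. Let $q^\pm$ be the denominators of $u^\pm(n)$, and define
$$Q(n)=q^-q^+(q^-+q^+),\qquad \kappa=\frac{4\,(c_1-c_0)}{\alpha\,c_0\,(1-\gamma^2)}>0 .$$

**Proposition 2.**

*(i) If $\gamma=p/q$ in lowest terms, then a sufficiently large $n$ belongs to $\mathcal T$ if and only if $q$ divides $n$.*

*(ii) If $\gamma$ is irrational, then for every $\epsilon>0$ and all sufficiently large $n$,*
$$Q(n)\ge(1+\epsilon)\kappa n\ \Rightarrow\ n\in\mathcal T,\qquad Q(n)\le(1-\epsilon)\kappa n\ \Rightarrow\ n\notin\mathcal T .$$

*(iii) For every irrational $\gamma$, the set $\mathcal T$ has density zero. If $\gamma$ has bounded partial quotients, then $|\mathcal T\cap[1,X]|=\Theta(X^{2/3})$. For almost every $\gamma$, and for every algebraic irrational $\gamma$, this count is $X^{2/3+o(1)}$.*

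We refer to Appendix B for the proof.

**Remark 4.1.** Proposition 3 of Ayesta et al. (2019) identifies the index with the slope $s(n,n+1)$, up to the sign convention for $W$, provided this slope is monotone. For TCP flows it never is. It is positive and tends to zero, and if it were non-increasing, every threshold would lie in $\mathcal T$. The explicit expression in their Lemma 6.1 uses the same landing state for two neighbouring thresholds, so it does not account for the steps where $S$ jumps.

## 5 Application: flows that halve their window

We now take $\gamma=1/2$, the factor used by TCP New Reno. The two branches can then be written exactly (see Appendix C.1).

**Lemma 5.1.** *For $\gamma=1/2$, every $\alpha>0$ and every $i\ge4$,*
$$w(2i)=\tfrac23\,(F_{2i+2}-F_{2i})\ <\ w(2i+1)=\frac{R(2i+1)-R(i)}{i+1}.$$

For $\alpha=1$, the product $n\,w(n)$ tends to $4/3$ along even windows and to $2\log2$ along odd ones. A large even window is therefore cut in preference to an odd window that is almost $4\%$ larger.

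Consider $K$ identical flows and $B=\lfloor\beta K\rfloor$. Whenever an increase violates (1), one flow is cut immediately. *Whittle's index policy* cuts a flow of smallest index, with $w(1)=\infty$. The *largest-window policy* cuts a flow of largest window. Ties between states, and between flows, are broken in a fixed order. Write
$$\beta=(1-\xi)\mu_{2j}+\xi\mu_{2j+2},\qquad F^*=(1-\xi)F_{2j}+\xi F_{2j+2},$$
with $j$ an integer and $0\le\xi<1$. Here $\mu_{2j}=(3j-1)/2$.

**Proposition 3.** *Let $\gamma=1/2$, $\alpha>0$ and $\beta>7$, and let the initial states be arbitrary feasible states.*

*(i) Every policy satisfying (1) has average reward per flow at most $F^*$.*

*(ii) Under Whittle's index policy, the average reward per flow tends to $F^*$ as $K\to\infty$.*

*(iii) If $\xi>0$, then under the largest-window policy its upper limit is strictly smaller than $F^*$.*

To reach $F^*$, a policy must cut at both $2j$ and $2j+2$ and let flows pass through $2j+1$. The largest-window policy cannot do this. For the index policy, we construct a global Lyapunov function for the fluid limit. Full details are in Appendices C.2–C.4.

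## 6 Conclusions and future research

Rounding changes Whittle's index of a TCP flow at leading order, and the change is governed by the rational approximations of the decrease factor. For halving flows, this correction turns a rule that is not asymptotically optimal into one that is.

We have not proved Proposition 3 for other decrease factors, for non-identical flows, or for $\beta\le7$. We have also not quantified the loss in part (iii), which we expect to be small when $\beta$ is large.

## Appendix A: Whittle's index

### A.1 Proof of Lemma 3.2

The difference $\Lambda_{n+1}-\Lambda_n$ equals either $\varphi(n)$ or $\varphi(n)-\varphi(S(n))$. At $n=n^*$ it is non-positive. In the first case $\varphi(n^*)\le0$. In the second, concavity gives $\varphi\ge\varphi(n^*)$ on $I_{n^*}$, where $\varphi$ sums to zero, so again $\varphi(n^*)\le0$. As $\varphi$ is non-negative somewhere on $I_{n^*}$, it is non-positive and non-increasing on $[n^*,\infty)$. Therefore $\Lambda$ is non-increasing on $[n^\circ,\infty)$, where $n^\circ$ is the first $n$ with $S(n)=n^*$.

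Let $H(m)=h(m)+\Phi(m)-\Phi(n^*)$. By (4), this is the supremum of $\sum_i\Lambda_{n_i}$ over paths from $m$ to $n^*$. It vanishes on $[1,n^*]$ and is non-increasing. Conditioning on the first cut,
$$H(m)=\sup_{n\ge m}\{\Lambda_n+H(S(n))\},$$
and cutting is optimal in $m$ exactly when $n=m$ attains this supremum. The sequence in braces equals $\Lambda_n$ for $n\le n^\circ$, and both sequences are non-increasing from $n^\circ$ on. This proves the first statement.

Next we show that cutting is optimal in $m$ if and only if, for every $n>m$, some $k\le m$ satisfies
$$L_m(G_m-G_k)\ge L_n(G_n-G_k). \tag{8}$$
If cutting is optimal, (F2) provides an optimal threshold $k\le m$, and (8) reads $\Lambda_m\ge\Lambda_n$. Conversely, as $L_n\ge L_m$, inequality (8) remains true when $G_k$ is replaced by $\max_{k\le m}G_k$. Its left side is then non-positive, so this maximum equals $g$, and $\Lambda_m\ge\Lambda_n$ for all $n>m$.

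The denominators in (6) are positive, so solving (8) for $W$ gives (6). ∎

### A.2 Increments of $S$

**Lemma A.1.** *Let $\gamma n\ge1$ and $x\ge1$. Then $S(n+x)-S(n)\le x\,u^+(n)$, with equality if $x$ is the denominator of $u^+(n)$.*

*If $\gamma n$ is not an integer, then $u^-(n)$ and $u^+(n)$ are the endpoints of one Stern–Brocot interval. If moreover $\gamma(n-x)\ge1$, then $S(n)-S(n-x)\ge x\,u^-(n)$, with equality if $x$ is the denominator of $u^-(n)$.*

*Proof.* Let $y=\{\gamma n\}$. The increment $p=S(n+x)-S(n)\le x$ is the unique integer with $y-1<p-\gamma x\le y$. This gives the case of equality.

Suppose that $u_l<p/x\le u_{l-1}$. The vectors (denominator, numerator) of $u_{l-1}$ and $u_l$ form a basis of $\mathbb Z^2$. In this basis $(x,p)$ has non-negative coordinates, the first being at least one. Hence $y\ge p-\gamma x\ge\varepsilon_{l-1}$, and so $u^+(n)\ge u_{l-1}\ge p/x$. If there is no such $l$, then $p/x\le\gamma\le u^+(n)$.

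The increment $p'=S(n)-S(n-x)$ is characterized by $y-1<\gamma x-p'\le y$, and the symmetric argument applies to it.

Finally, the construction replaces an endpoint only if its error is at least that of the other endpoint. An endpoint with error at most $y$ is thus kept until both errors are at most $y$. ∎

### A.3 Proof of Proposition 1

*The function $\Psi$.* Let $\Xi(c,r)=\varphi_c(1)-r\varphi_c(\gamma)$. For $c\ge c_0$ we have $x_c\le1$, so for $r\in[0,1]$,
$$\partial_c\Xi=-(1-r\gamma)+(1-r)\tfrac{1+\gamma}2x_c\le-\tfrac12(1-\gamma)(1+r)<0 .$$
The function $x\mapsto\int_{\gamma x}^x\varphi_{c_0}$ is non-positive and vanishes at $x=1$. Hence $\varphi_{c_0}(1)=\gamma\varphi_{c_0}(\gamma)$. Both values are negative, because $\varphi_{c_0}$ is strictly concave with zero integral on $[\gamma,1]$.

It follows that $\Xi(c_0,r)\ge0$ for $r\ge\gamma$, with equality only at $r=\gamma$. So the root $\Psi(r)$ exists, is unique and is continuous in $r$. Also $\Xi(c,0)=\varphi_c(1)<0$ for all $c\ge c_0$. At a root we thus have $\partial_r\Xi=-\varphi_c(\gamma)>0$, so $\Psi$ is strictly increasing. The equation $\Xi(c,1)=0$ gives $c=c_1$.

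*Scaling.* Fix $c>0$, take $W=cm^{-\alpha}$ and let $m\to\infty$. By Riemann sums,
$$m^{\alpha-1}\big(G_n-R(m)\big)-\mathcal G_c(n/m)\to0, \tag{9}$$
uniformly for $n/m$ in compact subsets of $(0,\infty)$. By (3), the optimal thresholds divided by $m$ stay in such a set, and $G_n$ decreases beyond it. They therefore converge to $x_c$, and with the same uniformity
$$m^{\alpha-1}\varphi(k)-\varphi_c(k/m)\to0 .$$
For $x\ge1$ and $p=S(m+x)-S(m)$,
$$\Lambda_{m+x}-\Lambda_m=\sum_{k=m}^{m+x-1}\varphi(k)-\sum_{k=S(m)}^{S(m)+p-1}\varphi(k)=x\,m^{1-\alpha}\big(\Xi(c,p/x)+\theta\big). \tag{10}$$
Here $|\theta|$ is arbitrarily small, uniformly in $x\le\zeta m$, when $\zeta$ is small and $m$ is large.

*The index.* It suffices to treat a sequence $m\to\infty$ along which $u^+(m)\to r$. All statements below hold for large $m$.

- If $c<c_0$, then $x_c>1$, and cutting is not optimal by (F2).
- If $c_0\le c<\Psi(r)$, then $r>\gamma$. Upper endpoints can accumulate only at $\gamma$, so $u^+(m)=r$. Take for $x$ the denominator of $r$. Lemma A.1 and (10) give $\Lambda_{m+x}>\Lambda_m$, so cutting is not optimal.
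- If $c>\Psi(r)$, the affine function $\Xi(c,\cdot)$ is negative on a neighbourhood of $[0,r]$. By Lemma A.1, (10) is then negative for all $x\le\zeta m$ if $\zeta$ is small. For $x>\zeta m$ we have $G_{m+x}<G_m$, by (9), (3) and $x_c<1$. Then (F1) applies, so cutting is optimal.

Hence $m^\alpha w(m)\to\Psi(r)$. ∎

## Appendix B: Proof of Proposition 2

### B.1 Expansion of the slopes

Define $\bar R$ by $\bar R'(t)=\alpha\sum_{l\ge1}(t+l)^{-\alpha-1}$. Telescoping gives $\bar R(t+1)-\bar R(t)=R'(t)$, so the additive constant can be chosen such that $\int_t^{t+1}\bar R=R(t)$. The function $\bar R$ is strictly concave, with $\bar R'(t)\sim t^{-\alpha}$ and $\bar R''(t)\sim-\alpha t^{-\alpha-1}$. We obtain the exact representation
$$F_n=\mathcal F(n,S(n)),\qquad \mathcal F(n,s)=\int_0^1\bar R\big(un+(1-u)s\big)\,du. \tag{11}$$

Consider $n_1=n-x'$ and $n_2=n+x$. Put
$$p=S(n_2)-S(n),\qquad p'=S(n)-S(n_1),\qquad t=p/x,\qquad t'=p'/x'.$$
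Call $n_i$ *near* if $|n_i-n|\le\zeta n$, and *far* otherwise. Below, $\theta$ denotes quantities, possibly different at each occurrence, that are uniformly small when $\zeta$ is small and $n$ is large.

For near points, Taylor's formula in (11) gives
$$\begin{aligned}s(n,n_2)&=A_1(t)-(1+\theta)\,A_2(t)\,x\,n^{-\alpha-1},\\ s(n_1,n)&=A_1(t')+(1+\theta)\,A_2(t')\,x'\,n^{-\alpha-1},\end{aligned} \tag{12}$$
where, with the partial derivatives $\mathcal F_1,\mathcal F_2$ taken at $(n,S(n))$,
$$A_1(t)=\frac{2(\mathcal F_1+t\mathcal F_2)}{1+t},\qquad A_2(t)=\frac{\alpha}{1+t}\int_0^1\frac{(u+(1-u)t)^2}{(u+(1-u)\gamma)^{\alpha+1}}\,du>0 .$$
Substituting $v=u+(1-u)\gamma$ in the integrals yields
$$A_1(\gamma)\sim c_0n^{-\alpha},\qquad A_2(\gamma)=\frac{\alpha c_0}2,\qquad \mathcal F_2-\mathcal F_1\sim\frac{1+\gamma}{1-\gamma}(c_1-c_0)\,n^{-\alpha}.$$
Moreover,
$$A_1(t)-A_1(t')=\frac{2(\mathcal F_2-\mathcal F_1)(t-t')}{(1+t)(1+t')}, \tag{13}$$
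so $A_1$ is increasing. If in addition $t,t'\to\gamma$, then
$$s(n,n_2)-s(n_1,n)=\tfrac12\alpha c_0\,n^{-\alpha-1}\Big[(1+\theta)\,\kappa n\,(t-t')-(1+\theta)(x+x')\Big]. \tag{14}$$

### B.2 Parts (i) and (ii)

We have $n\in\mathcal T$ if and only if $s(n,n_2)\le s(n_1,n)$ for all $n_1<n<n_2$.

*Exclusion.* Consider a sequence $n\to\infty$ with $Q(n)\le(1-\epsilon)\kappa n$. This covers the rational case with $q\nmid n$, where $Q$ is bounded. Take $x=q^+$ and $x'=q^-$, which are $O(\sqrt n)$. By Lemma A.1, $t=u^+(n)$, $t'=u^-(n)$ and $t-t'=1/(q^-q^+)$.

Along a subsequence, the interval $(t',t]$ is either constant or shrinks to $\gamma$. In the first case, (13) is positive and of order $n^{-\alpha}$, so it dominates the other terms of (12). In the second case, (14) is positive. In both cases $n\notin\mathcal T$ for large $n$.

*Inclusion, near points.* Suppose $Q(n)\ge(1+\epsilon)\kappa n$. Then $u^\pm(n)\to\gamma$, and Lemma A.1 gives $t\le u^+(n)$ and $t'\ge u^-(n)$. If $t\le t'$, then (12) gives the required inequality.

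If $t>t'$, both lie in $[u^-(n),u^+(n)]$. There are then non-negative integers $k,l,k',l'$ with
$$(x,p)=k(q^+,p^+)+l(q^-,p^-),\qquad (x',p')=k'(q^+,p^+)+l'(q^-,p^-).$$
We have $0<px'-p'x=kl'-k'l\le kl'$, while $x\ge kq^+$ and $x'\ge l'q^-$. Therefore
$$t-t'\le\frac1{q^-q^+},\qquad x+x'\ge q^-+q^+ .$$
So $x+x'\ge Q(n)(t-t')$, and (14) is negative if $\zeta$ is small enough in terms of $\epsilon$.

In the rational case with $q\mid n$, we have $t\le\gamma\le t'$, and (12) suffices.

*Inclusion, far points.* In both cases, (12) shows that near points satisfy
$$n^\alpha s(n,n_2)\le c_0+o(1),\qquad n^\alpha s(n_1,n)\ge c_0-o(1).$$
We claim that, for some $\zeta'>0$, far points satisfy
$$n^\alpha s(n,n_2)\le c_0-\zeta',\qquad n^\alpha s(n_1,n)\ge c_0+\zeta'.$$
For $n_i/n\in[1/C,C]$ this follows from (9), since $\mathcal G_{c_0}$ is strictly concave with its maximum at $1$. For $C$ large, (2) gives $n^\alpha s(k,k+1)<c_0/2$ when $k\ge Cn-1$, and $n^\alpha s(k,k+1)>2c_0$ when $k\le n/C$. A slope over a union of adjacent intervals is an average of the slopes over those intervals, so the claim follows.

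Every pair that contains a far point therefore satisfies the required inequality, and $n\in\mathcal T$. ∎

### B.3 Part (iii)

By (ii), $Q(n)\to\infty$ along $\mathcal T$. This forces $\{\gamma n\}\to0$, so $\mathcal T$ has density zero by equidistribution.

The errors $\eta^\pm$ of the endpoints of a Stern–Brocot interval satisfy $q^-\eta^++q^+\eta^-=1$. If $\gamma$ has bounded partial quotients, then $q^\pm\eta^\pm$ is bounded below. Hence $q^-,q^+,1/\eta^-,1/\eta^+$ agree up to bounded factors. Consecutive intervals share an endpoint, so these numbers change by a bounded factor at each step.

Now $\{\gamma n\}$ lies between the larger error of the interval of $n$ and the larger error of the preceding interval (or $1$, if there is none). Thus $Q(n)=\Theta(\{\gamma n\}^{-3})$.

If we only assume $|p-\gamma q|\ge q^{-1-o(1)}$, the same argument gives $Q(n)=\{\gamma n\}^{-3+o(1)}$ as $\{\gamma n\}\to0$. This assumption holds for almost every $\gamma$ by the Borel–Cantelli lemma, and for algebraic irrationals by Roth (1955).

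Under this assumption, the number of $n\le X$ with $\{\gamma n\}<y$ is $yX+O(X^{\epsilon})$ for every $\epsilon>0$, uniformly in $y\in[0,1]$ (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 3.2). Apply this on dyadic ranges with $y=\Theta(X^{-1/3})$, respectively $y=X^{-1/3+o(1)}$, and use (ii). ∎

## Appendix C: Flows that halve their window

### C.1 Proof of Lemma 5.1

Let $w^e_i=s(2i,2i+2)$ and $w^o_i=s(2i+1,2i+2)$. These are the two expressions in the lemma. The first is strictly decreasing in $i$ by (11), and the second by concavity of $R$.

By (2), both are averages of $\Delta R(i),\dots,\Delta R(2i)$. The weights are uniform for $w_i^o$, and proportional to $i+1,i+2,\dots,2i,i$ for $w^e_i$. Hence
$$\tfrac32i(i+1)(w^o_i-w^e_i)=\sum_{t=0}^ia_t\,\Delta R(i+t),\qquad a_t=\tfrac i2-1-t\ \ (t<i),\qquad a_i=\tfrac i2 .$$
We have $\sum a_t=0$ and $\sum ta_t=-i(i+1)(i-4)/12\le0$ for $i\ge4$.

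We use the sign-change argument of Karlin and Novikoff (1963). Let $\ell$ be the decreasing affine function that agrees with the strictly convex function $\Delta R(i+t)$ at $t=i/2-1$ and $t=i-1$. Then $a_t(\Delta R(i+t)-\ell(t))\ge0$ for every $t$, strictly for $t=i$. Also $\sum a_t\ell(t)\ge0$. So $w^e_i<w^o_i$. Equivalently, $(\mu_{2i+1},F_{2i+1})$ lies strictly below the chord joining its two even neighbours.

For $k\le7$, the weights of $s(k,8)$ in (2) give mass at most $3/4$ to arguments $\ge5$, at most $1/4$ to arguments $\ge6$, and none to arguments $\ge7$. Comparison with the uniform law on $\{4,\dots,8\}$ gives $s(k,8)>w^o_4$. So no threshold $k\le7$ is optimal when $W\le w_4^o$.

If $W<w^e_i$, these facts show that all optimal thresholds exceed $2i$. If $W\ge w^e_i$, they show that $G_{2i}\ge G_n$ for all $n>2i$. By (F1) and (F2), $w(2i)=w^e_i$.

Finally, $\Lambda_{2i+2}-\Lambda_{2i+1}=(i+1)(w^o_i-W)$ and $w_i^o>w(2i+2)$. Lemma 3.2 then gives $w(2i+1)=w^o_i$. ∎

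Say that state $m$ *precedes* state $n$ if the policy cuts $m$ in preference to $n$. The index policy has three properties.

- **(P1)** An even state $n\ge8$ is preceded by all larger even states. An odd state $n\ge9$ is preceded by $n-1$ and by all larger states.
- **(P2)** Every state $\ge8$ precedes every state $\le7$.
- **(P3)** If $n\ge8$ and $m\ge2n-2$, then $m$ precedes $n$.

(P1) and (P2) follow from the proof above. For (P3), all the weights in $w(m)$ and $w(n)$ are below $1/2$, so $w(m)<\frac12(\Delta R(n-1)+\Delta R(n))<w(n)$. The largest-window policy also satisfies (P2) and (P3).

### C.2 Upper bound and fluid limit

Since $\beta>7$, we have $j\ge5$. At $W=w^e_j$ the optimal thresholds are exactly $2j$ and $2j+2$, and $g(W)+W\beta=F^*$. Part (i) of Proposition 3 follows from (5).

Under either policy, the windows form a finite Markov chain. The average reward from any initial state is the mean reward under some stationary law. We fix such a law for each $K$ and start the chain from it.

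*Moments.* Choose an integer $M>\beta$ and a time $\tau$ with $\mathbb E\min(M,A_k)>\beta$, where $A_k$ is the Poisson number of increases of flow $k$ in $[0,\tau]$.

Suppose the largest window is at least $4M$ throughout $[0,\tau]$. By (P2) and (P3), only windows above $2M$ are then cut, so $N_k(\tau)\ge\min(M,A_k)$ for all $k$. By (1) and Hoeffding's inequality, this event has probability exponentially small in $K$. Outside it, $N_k(\tau)\le4M+A_k$. As $N_k\le B$ always, every stationary moment of $N_k$ is bounded uniformly in $k$ and $K$.

*The buffer is nearly full.* After a cut at $n$, the free space is $L_n-1\le S(n)$. Until the next cut it shrinks while the windows grow. In stationarity it is therefore at most $\max_kN_k$, which has mean $O(\sqrt K)$.

*Limit equations.* Let $x^K_m(t)$ be the fraction of flows with window $m$, and $T^K_m=\sum_{k>m}x^K_k$. Let $K\Gamma^K_n(t)$ be the number of cuts at $n$ up to time $t$. Then
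$$T_m^K(t)-T_m^K(0)-\int_0^tx_m^K+\sum_{n:\,m\in I_n}\Gamma_n^K(t)$$
is a martingale with variance at most $t/K$. Taking expectations,
$$\mathbb E\,x^K=\sum_n\theta_n^K\pi^n,\qquad \theta^K_n=L_n\,\mathbb E\,\Gamma_n^K(1).$$
So $\theta^K$ is a probability vector, and its moments are uniformly bounded too.

Counting packets gives $\sum_nL_n\Gamma^K_n(t)\to t$ in probability, locally uniformly by monotonicity. All coordinates are thus asymptotically Lipschitz. Every subsequence has a further subsequence converging in law to a process $(x,\Gamma)$ with Lipschitz coordinates, where $x$ is stationary and $\Gamma$ has stationary increments. The moment bounds prevent loss of mass. Hence, almost surely, for almost every $t$,
$$\begin{gathered}\dot T_m=z_m:=x_m-\sigma_m,\qquad \sigma_m=\sum_{n:\,m\in I_n}\dot\Gamma_n,\\ \sum_m x_m=\sum_m\sigma_m=1,\qquad \sum_m mx_m=\beta .\end{gathered} \tag{15}$$
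By locally uniform convergence, $\dot\Gamma_n(t)=0$ whenever $x_m(t)>0$ for some $m$ that precedes $n$. We say that $n$ *is cut* at time $t$ if $\dot\Gamma_n(t)>0$.

Let $\theta_n=L_n\mathbb E\,\Gamma_n(1)$. Then $\mathbb E\,x=\sum\theta_n\pi^n$ and $\sum\theta_n\mu_n=\beta$. At $W=w_j^e$, the limiting reward per flow can be written as
$$\sum_n\theta_nF_n=F^*-\sum_n\theta_n(g-G_n).$$
It equals $F^*$ if and only if, almost surely and at almost all times, no state other than $2j$ and $2j+2$ is cut.

### C.3 The largest-window policy: proof of part (iii)

Suppose that some limit cuts only $2j$ and $2j+2$. Then $x$ is supported on $\{j,\dots,2j+1\}$, and (15) gives
$$\dot\Gamma_{2j+2}=x_{2j+1},\qquad \dot x_{2j+1}=x_{2j}-x_{2j+1}\ge-x_{2j+1}.$$
The event $\{x_{2j+1}(t)>0\}$ thus increases with $t$. By stationarity, it almost surely does not depend on $t$.

On this event $2j$ is never cut, so $\sigma=\pi^{2j+2}$. Off it $2j+2$ is never cut, so $\sigma=\pi^{2j}$. The bounded function $\sum_m mT_m$ therefore has a constant derivative, equal to $\beta-\mu_{2j+2}$ or to $\beta-\mu_{2j}$. Both are non-zero when $0<\xi<1$, which is a contradiction. So every subsequential limit of the reward is below $F^*$. ∎

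### C.4 The index policy: proof of part (ii)

Define target rates $\nu^*_j=(1-\xi)/j$ and $\nu^*_{j+1}=\xi/(j+1)$, with $\nu_i^*=0$ otherwise. Put $\rho=\nu^*_j+\nu^*_{j+1}$ and $C^*_k=\sum_{i\le k}\nu^*_i$. Let $\chi_{2k}=C_k^*$ and $\chi_{2k-1}=0$, and define
$$V=\sum_{m\ge1}\Big(\tfrac12T_m^2+(\rho m-\chi_m)\,T_m\Big).$$
The moment bounds justify termwise differentiation, and stationarity gives $\mathbb E\int_0^1\dot V\,dt=0$. It is therefore enough to prove that $\dot V\le0$, with equality only if no state other than $2j$ and $2j+2$ is cut.

Fix $t>0$ at which all coordinates are differentiable and (15) holds. Any of the non-negative functions $x_m$ and $T_m$ that vanishes at $t$ has zero derivative there.

**Step 1: the states that are cut.** Some state is cut, so the support of $x$ is finite by (P2) and (P3). Let $\bar m$ be its largest element, and $n_0$ its first element in order of precedence. Since $\beta>7$, we have $n_0\ge8$.

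Call a state *eligible* if it equals or precedes $n_0$. Only eligible states are cut. As $\sigma_m=0$ for $m>\bar m$, no state above $\bar m+1$ is cut. By (P3), $\bar m\le2n-3$ for every eligible $n$. So every cut lands strictly below all eligible states.

If an odd state $n$ precedes $n_0$, then $x_{n-1}=x_n=0$ by (P1), and $0=\dot x_n=-\dot\Gamma_n$. Hence $n_0$ is the only odd state that can be cut.

Let $2a$ be the largest even state that does not precede $n_0$.

- If $n_0$ is even, then $n_0=2a$. We set $\omega=b=0$.
- If $n_0=2b-1$ is odd, we set $\omega=\dot\Gamma_{n_0}$. By (P1), $\bar m=n_0$, $a\le b-2$, and $2a$ is not cut.

Define
$$\nu_i=\dot\Gamma_{2i}+\omega1_{\{i=b\}},\qquad J=\sum_i\nu_i,\qquad C_k=\sum_{i\le k}\nu_i,\qquad \bar C_k=J-C_k .$$
Then $\sum i\nu_i=1$, and $\nu_i=0$ for $i<a$. We always have $\sigma_{2k}\le\bar C_k$. For $k>a$ equality holds, because all cuts land below $2k$, and moreover $x_{2k}=\dot x_{2k}=0$. Since $\dot x_{2k}=z_{2k-1}-z_{2k}$,
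$$z_{2k}\ge-\bar C_k\ \text{ for all }k,\qquad z_{2k-1}=z_{2k}=-\bar C_k\ \text{ for }k>a. \tag{16}$$

**Step 2: a bound on $\dot V$ in terms of $\nu$.** Let
$$D_m=\sum_n\dot\Gamma_n\,(S(n)-m-1)^+,\qquad E_m=\sum_n\dot\Gamma_n\,(m+1-n)^+ .$$
Up to a constant that does not depend on $m$, the sum $\sum_{k\le m}\sigma_k$ equals $Jm+D_m-E_m$. Also $T_m=1-\sum_{k\le m}(\sigma_k+z_k)$ and $\sum z_m=0$. With $\delta=\rho-J$, this gives
$$\dot V=\delta\sum_mmz_m-\sum_mz_mD_m+\sum_m\Big(z_m(E_m-\chi_m)-\tfrac12z_m^2\Big). \tag{17}$$
Introduce the non-negative quantities
$$Y=\sum_i\nu_i(i-j)(i-j-1),\qquad Z=\sum_{m<k}C_m\bar C_k=\sum_{i<i'}\nu_i\nu_{i'}\binom{i'-i}2 .$$

For the first sum in (17), we use $\mu_{2i}=(3i-1)/2$ and $\mu_{2b-1}=\mu_{2b}-1$ to get
$$\sum_m mz_m=\tfrac32\sum_i i^2(\nu_i^*-\nu_i)+b\omega=-\tfrac32\big(j(j+1)\delta+Y\big)+b\omega .$$

For the second sum, $D_m\le\sum_{k>m}\bar C_k$ and $-z_m\le\sigma_m\le C_m$. The last inequality can fail only at $m=b-1$, where $D_m=0$. Hence $-\sum z_mD_m\le Z$.

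In the third sum, group the terms $m=2k-1$ and $m=2k$. For $k\le a$ we have $E_{2k-1}=0$ and $E_{2k}=C_k$. For $k>a$,
$$E_{2k-1}+E_{2k}\ge\sum_{i\le k}\nu_i\big(4(k-i)+1\big)=C_k+4\sum_{m<k}C_m .$$
By (16), the third sum is at most $P-4Z$, where $P=\sum_kP_k$ and
$$P_k=\begin{cases}\displaystyle\max_{u\ge-\bar C_k}\big\{(C_k-C_k^*)u-\tfrac12u^2\big\},&k\le a,\\[2mm] \bar C_k\,(C_k^*-J),&k>a.\end{cases}$$
Altogether,
$$\dot V\le-\tfrac32j(j+1)\delta^2-\tfrac32\delta Y-3Z+P+\delta b\omega. \tag{18}$$

To estimate the right side, let
$$e=\sum_i\nu_i(i-j-1)^+=\sum_{k>j}\bar C_k,\qquad e'=e+\bar C_j,\qquad f=\sum_i\nu_i(j-i)^+ .$$
Split $Y=Y_++Y_-$ into the contributions of $i>j$ and $i<j$. From $\sum i\nu_i=\sum i\nu_i^*=1$ we obtain
$$(j+1)\delta=\nu_j^*-C_j-f+e,\qquad j\delta=e'-f-\nu^*_{j+1}. \tag{19}$$
For $i\le j<i'$ we have $\binom{i'-i}2\ge\binom{i'-j}2+(j-i)(i'-j)$. This gives the first of the inequalities
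$$Z\ge\tfrac12C_jY_++fe',\qquad Y_+\ge2e, \tag{20}$$
and the second holds term by term.

**Step 3: the case $\delta\ge0$.** Put $X=(j+1)\delta$, and note that $\delta b\omega\le X\omega+\delta e$. We claim that
$$P+\delta b\omega\le X^2+2\delta e+2Z. \tag{21}$$

*Suppose $a>j$, or $a=j$ with $n_0$ odd.* Then $C_j=0$, and $X=\nu_j^*+e$ by (19). We have $P_k=0$ for $k<j$, and $P_j\le\frac12(\nu_j^*)^2$. For $k>j$,
$$P_k=\delta\bar C_k+\tfrac12\bar C_k^2\,1_{\{k\le a\}} .$$
Moreover $\sum_{j<k\le a}\bar C_k\le e-\omega$, since $b-1>a$ and $\bar C_{b-1}\ge\omega$ when $n_0$ is odd. So
$$P+\delta b\omega\le\tfrac12(X-\omega)^2+X\omega+2\delta e,$$
and (21) follows from $\omega\le e\le X$.

*Suppose $n_0=2j$.* Then $\omega=f=0$ and $P\le\frac12y^2+\delta e$, where $y=C_j-\nu_j^*=e-X$. If $y\le0$, then $y^2\le X^2$. Otherwise $y^2\le C_je\le Z$ by (20). Either way (21) holds.

*Suppose $a<j$.* Write $v=\nu^*_{j+1}$. We have $P_a\le\frac12f^2$, $P_j=\bar C_j(\delta-v)$ and $\sum_{k>j}P_k=\delta e$, and all other $P_k$ are non-positive. If $\delta\omega>0$, then $1\le bJ<b\rho\le b/j$, so $b>j$ and $\omega\le\bar C_j$. Since $\bar C_j\le e'=f+j\delta+v$,
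$$\begin{aligned}P+\delta b\omega&\le\tfrac12f^2+(f+j\delta+v)\big((j+2)\delta-v\big)^++2\delta e\\ &\le\tfrac12f^2+(j+2)\delta f+X^2+2\delta e,\end{aligned}$$
by the inequality of arithmetic and geometric means. As $f\le e'$, $j\delta\le e'$ and $j\ge5$, the first two terms sum to at most $2fe'\le2Z$. This proves (21).

For $j\ge5$ we have $\frac32j(j+1)\delta^2\ge\frac54X^2$. Thus (18), (20) and (21) give
$$\dot V\le-\tfrac14X^2-Z\le0 .$$
If $\dot V=0$, then $Z=0$ and $\delta=0$. So $\nu$ is supported on at most two consecutive integers, and it has the same mass and first moment as $\nu^*$. Hence $\nu=\nu^*$. Now (18) reads $\dot V\le-\sum_{k>a}\bar C_k^2\le-\omega^2$, so $\omega=0$. Only $2j$ and $2j+2$ can be cut.

**Step 4: the case $\delta<0$.** Let $d=-\delta$. Since $\bar C_j\le1/(j+1)<\rho$, we have $C_j>d$, and therefore $a\le j$. All $P_k$ with $k\ne a$ are non-positive, as is $\delta b\omega$. By (18) and (20),
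$$-\dot V\ge\tfrac32j(j+1)d^2+\tfrac32(C_j-d)Y_+-\tfrac32dY_-+3fe'-\tfrac12(C_a-C_a^*)^2. \tag{22}$$

*Suppose $a=j$.* Then $f=Y_-=0$, and (19) gives $C_j-\nu_j^*=e+(j+1)d$. In particular $C_j-d\ge e$. Hence
$$-\dot V\ge\tfrac32j(j+1)d^2+3e^2-e^2-(j+1)^2d^2>0 .$$

*Suppose $a<j$.* Put $c=C_{j-1}\le f$ and $u=jd>0$. Then $0\le C_a-C_a^*\le c$, and $e'\ge(f-u)^+$ by (19). Moreover,
$$Y_-=(j+1)f-\sum_{i<j}\nu_i\,i(j-i)\le(j+1)f-(j-1)c .$$
Substituting in (22) and using $j\ge5$,
$$-\dot V\ge\tfrac32\big(1+\tfrac1j\big)u(u-f)+uc+3f(f-u)^+-\tfrac12c^2 .$$
If $u>f$, the first term is positive and $uc\ge c^2$, so the right side is positive. If $u\le f$, then $c>0$, and the right side is at least
$$f(f-u)+uc-\tfrac12c^2\ge cf-\tfrac12c^2>0 .$$

Thus $\dot V<0$ whenever $\delta<0$. Together with Step 3, this shows that every stationary fluid limit cuts only $2j$ and $2j+2$. By Appendix C.2, the reward per flow converges to $F^*$. ∎
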